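\documentclass[preprint,12pt,nopreprintline]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xh}{\widehat{\mathcal{X}}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}

\begin{document}
\begin{frontmatter}

\title{Sufficient and Necessary Barrier Conditions on Independent Copies for Finite-time Verification of Stochastic Discrete-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks when one time-independent barrier function can certify a safety or reach-avoid probability over a finite horizon $N$. We show that the discounted barrier inequality is sufficient and necessary for strict upper and lower bounds once it is imposed on several independent copies of the system. If there are no nondeterministic choices and the laws of the stopped state at times $0,\ldots,N$ are linearly independent, four copies certify every true strict bound, whatever the horizon. Three copies do not always suffice. For arbitrary Borel systems, a bound that holds with margin $\epsilon$ is certified with $O(\epsilon^{-1}\log(N/\epsilon))$ copies, and with $O(\epsilon^{-2}\log N)$ copies when there are finitely many nondeterministic choices. These certificates use a running cost that only counts the copies that have arrived. For such costs and fixed probability levels, we find the worst-case number of copies up to a factor $1+o(1)$ as $N\to\infty$. It is governed by a Green function without choices and by the Chernoff information with them. Without choices, and under compactness, continuity and null-boundary assumptions, the barrier function can be taken polynomial.
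\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A barrier certificate replaces a question about all trajectories of a stochastic system by an inequality about one step \cite{kushner,prajna}. Over an infinite horizon, nothing is lost in this replacement. Relaxed Bellman equations give conditions that are both sufficient and necessary \cite{xue-inf}, and converse results are also available for initial sets and for continuous certificates \cite{xue-ong,xue-cont}.

Over a finite horizon $N$, the usual conditions keep one time-independent function and bound the growth of its expectation. This approach goes back to Kushner \cite{kushner} and includes $c$-martingales \cite{steinhardt,santoyo}. Xue \cite{xue} widened the range of admissible growth rates, added lower bounds, and dispensed with invariance assumptions. Refinements appear in \cite{refined}. All these conditions are sufficient, and \cite{xue} leaves the study of their necessity open. Exactness can be recovered by letting the certificate depend on time, as in dynamic programming \cite{laurenti,mazouz}. For uniformly elliptic diffusions, a complete condition is obtained by relaxing the partial differential equation for the safety probability \cite{xue-ct}. Without time dependence, the loss can be total. In Example \ref{ex:line} below, the true probability is $1/N$ and every upper bound from Theorems 1 and 3 of \cite{xue} is at least one.

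We show that one time-independent function is nevertheless enough, if its argument consists of several independent copies of the state. Let $p_t$ be the probability that the event of interest has occurred by time $t$. On one copy, a discounted barrier inequality bounds $\sum_t\alpha^tp_t$, which mixes $p_N$ with the probabilities at other times. On $m$ copies, the same inequality bounds $\sum_t\alpha^tg(p_t)$ for any polynomial $g$ of degree at most $m$. If $g$ is close to a step function, this sum locates the time at which $p_t$ crosses the step. If $g$ may depend on the whole law of the state, degree four is often enough. The contributions are as follows.

\begin{enumerate}
\item We give a time-independent barrier condition that is sufficient and necessary for strict upper and lower bounds. It covers safety and reach-avoid verification of all Borel systems with finitely many nondeterministic choices (Theorem \ref{thm:sound} and Corollary \ref{cor:iff}).
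\item Suppose that there are no choices and that the laws of the stopped state at times $0,\ldots,N$ are linearly independent. Then four copies certify every true strict bound, and four cannot be replaced by three (Theorems \ref{thm:four} and \ref{thm:three}). If the laws are dependent, they span a space of dimension $d\le N$, and $O(\epsilon^{-1}\log(d/\epsilon))$ copies certify any bound with margin $\epsilon$ (Theorem \ref{thm:count}).
\item For costs that only count arrived copies, we find the worst-case number of copies asymptotically, at any two fixed probability levels (Theorem \ref{thm:sharp}). For the levels $(1\pm\epsilon)/2$ and $N\to\infty$, it is asymptotic to
\[
\frac{\ln N}{\operatorname{artanh}\epsilon}\ \text{ without choices},\qquad
\frac{2\ln N}{-\ln(1-\epsilon^2)}\ \text{ with choices}.
\]
\item For continuous systems without choices on compact domains, whose trajectories almost surely avoid the boundaries of the specification, the certificates can be taken polynomial (Theorem \ref{thm:poly}).
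\end{enumerate}

Several ingredients come from other fields. Running copies of a program is known as self-composition \cite{barthe}, and certificates defined on laws are used in \cite{akshay} for distributional specifications. That $m$ samples give unbiased estimates of polynomials of degree $m$ in the law is classical \cite{halmos}. The number four has a statistical counterpart: Vandermeulen and Scott \cite{vs} showed that four samples per group determine a mixture with linearly independent components. The Green function appears in polynomial approximation of a step on two intervals \cite{fuchs,ey}, and the second constant is Chernoff's exponent for hypothesis testing \cite{chernoff}.

Section \ref{sec:pre} states the problem, and Section \ref{sec:suff} gives the barrier condition. Section \ref{sec:nec} proves its necessity, and Section \ref{sec:opt} proves lower bounds on the number of copies. Section \ref{sec:ex} contains two examples, and Section \ref{sec:con} concludes.

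\section{Preliminaries}
\label{sec:pre}

All sets and functions are Borel. We write $1_A$ for the indicator of $A$ and $\|\phi\|_A$ for the supremum of $|\phi|$ on $A$. Consider the system
\begin{equation}
\label{system}
\x(t+1)=\bm f(\x(t),u(t),\bm\theta(t)),\qquad \x(0)=\x_0\in\R^n,
\end{equation}
where the disturbances $\bm\theta(t)\in\Theta$ are i.i.d. The input $u(t)$ lies in a finite set $U$. It is picked by a \emph{scheduler}, which is a function of the states up to time $t$. If $U$ is a singleton, we omit $u$ and call the system \emph{purely stochastic}. This is the model of \cite{xue}. Larger sets $U$ describe nondeterministic choices, as in probabilistic programs.

Let $\X$ be a safe set and $\X_r\subseteq\X$ a target set. Let $\Xh$ contain $\X$ and all its one-step successors. We treat both specifications together through a continuation set $\Cs\ni\x_0$ and a goal set $\Gs$:
\[
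\text{safety: } \Cs=\X,\ \Gs=\Xh\setminus\X;\qquad
\text{reach-avoid: } \Cs=\X\setminus\X_r,\ \Gs=\X_r.
\]
Following \cite{xue}, we stop the dynamics outside $\Cs$. Thus $\widehat{\bm f}(\x,u,\bm\theta)$ equals $\bm f(\x,u,\bm\theta)$ for $\x\in\Cs$ and equals $\x$ otherwise. For a given scheduler, let $\mu_t$ be the law of the stopped state at time $t$, and put
\[
p_t=\mu_t(\Gs).
\]
Then $0=p_0\le p_1\le\cdots$. In the safety case, $p_N$ is the probability of leaving $\X$ by time $N$. In the reach-avoid case, it is the probability of reaching $\X_r$ by time $N$ without first leaving $\X$.

\begin{problem}[Finite-time Verification]
\label{prob}
Given $N\ge1$ and $q\in(0,1)$, certify the upper bound $p_N<q$ or the lower bound $p_N>q$.
\end{problem}

When there are choices, an assertion about $p_N$ is meant for all schedulers. The largest and smallest values of $p_N$ are attained, because $U$ is finite.

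Our counterexamples have finitely many states, one of which is an absorbing goal. They are instances of \eqref{system} for both specifications. Every nondecreasing, eventually constant sequence in $[0,1]$ with $p_0=0$ arises from a purely stochastic system of this kind: the first step draws the arrival time, possibly infinite, and the system then counts down.

We use two classical inequalities for a real polynomial $\phi$ of degree at most $m$, due to Markov and Chebyshev \cite{be}:
\begin{equation}
\label{classical}
\|\phi'\|_{[y,y']}\le\frac{2m^2}{y'-y}\|\phi\|_{[y,y']},\qquad
\|\phi\|_{[0,1]}\le\Big(\frac4a\Big)^m\|\phi\|_{[0,a]}\quad(0<a<1).
\end{equation}
Let $D(s'\|s)=s'\ln\frac{s'}{s}+(1-s')\ln\frac{1-s'}{1-s}$. For $s,s'\in(0,1)$ we also use the standard facts \cite{ct}
\begin{equation}
\label{binomial}
\min_{\lambda>0}\frac{1+(\lambda-1)s}{\lambda^{s'}}=e^{-D(s'\|s)},\qquad
\binom mk s^k(1-s)^{m-k}\ge\frac{e^{-mD(k/m\|s)}}{m+1}.
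\end{equation}
The minimizer satisfies $\lambda\ge1$ exactly when $s'\ge s$.

\section{Sufficient Conditions}
\label{sec:suff}

In this section we state the barrier condition and prove that it is sound.

Run $m$ copies of the stopped system with independent disturbances. Their joint state is $\z=(\x_1,\ldots,\x_m)\in\Xh^m$, and it starts at $\z_0=(\x_0,\ldots,\x_0)$. For $\bm u\in U^m$, put
\[
P^{\bm u}v(\z)=\E\big[v\big(\widehat{\bm f}(\x_1,u_1,\bm\theta_1),\ldots,\widehat{\bm f}(\x_m,u_m,\bm\theta_m)\big)\big].
\]
Given $\alpha\in(0,1)$ and a bounded cost $c\colon\Xh^m\to\R$, the barrier inequality for a bounded function $v\colon\Xh^m\to\R$ is
\begin{equation}
\label{barrier}
v(\z)\ge(1-\alpha)c(\z)+\alpha P^{\bm u}v(\z),\qquad\forall\z\in\Xh^m,\ \forall\bm u\in U^m.
\end{equation}
The cost may take negative values. Only its mean over identically distributed independent copies is constrained.

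\begin{definition}
\label{def:test}
For a probability measure $\mu$ on $\Xh$, let $g(\mu)=\int c\,d\mu^{\otimes m}$. Suppose that $g(\mu)\ge0$ for all $\mu$. The cost $c$ is an \emph{upper test} at level $q$ if $g(\mu)\ge1$ whenever $\mu(\Gs)\ge q$. It is a \emph{lower test} at level $q$ if $g(\mu)\ge1$ whenever $\mu(\Gs)\le q$.
\end{definition}

We need only two families of tests, and for both the definition is easy to check.

\emph{Counting tests.} Let $k(\z)$ be the number of copies in $\Gs$, and let $c(\z)=c_{k(\z)}$. Then $g$ depends only on $s=\mu(\Gs)$, and we write
\[
g(s)=\E_s[c_k]:=\sum_{k=0}^m c_k\binom mk s^k(1-s)^{m-k}.
\]
Every polynomial of degree at most $m$ has this form. Definition \ref{def:test} becomes a pair of inequalities in one variable.

\emph{Square tests.} Let $w\colon\Xh\to\R$ be bounded, let $W=\int w\,d\mu$, and let $r<q$. Put $\psi(\x,\bm y)=1_{\Gs}(\x)-r+w(\x)w(\bm y)$. Then
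\begin{equation}
\label{test4}
c=\frac{\psi(\x_1,\x_2)\,\psi(\x_3,\x_4)}{(q-r)^2}
\quad\text{has}\quad
g(\mu)=\Big(\frac{\mu(\Gs)-r+W^2}{q-r}\Big)^2,
\end{equation}
so it is an upper test at level $q$. If $|w|\le1$, then
\begin{equation}
\label{test3}
c=1-(1_{\Gs}(\x_1)-q)\,w(\x_2)w(\x_3)
\quad\text{has}\quad
g(\mu)=1-(\mu(\Gs)-q)W^2,
\end{equation}
so it is a lower test at level $q$.

A \emph{joint scheduler} picks $\bm u$ from the history of all copies. Throughout the paper,
\[
\omega_t=(1-\alpha)\alpha^t,\qquad\text{so that}\qquad\sum_{t\ge T}\omega_t=\alpha^T.
\]

\begin{lemma}
\label{lem:least}
The least bounded solution of \eqref{barrier} is
\[
v^*(\z)=\max\ \E\Big[\sum_{t\ge0}\omega_tc(\z(t))\ \Big|\ \z(0)=\z\Big],
\]
where the maximum is over joint schedulers. The number $J=v^*(\z_0)$ satisfies $J\ge\sum_t\omega_tg(\mu_t)$ for every scheduler of \eqref{system}, with equality in the purely stochastic case.
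\end{lemma}

\begin{proof}
Iterating \eqref{barrier} shows that a bounded solution dominates the expected cost of every joint scheduler. The map $v\mapsto(1-\alpha)c+\alpha\max_{\bm u}P^{\bm u}v$ is a contraction on bounded Borel functions. Its fixed point solves \eqref{barrier}, and it equals the expected cost of the scheduler that always picks the first maximizing $\bm u$. This proves the first claim. If each copy follows the same scheduler on its own history, then $\z(t)$ has law $\mu_t^{\otimes m}$. This proves the second.
\end{proof}

The horizon enters the condition only through one comparison at the initial state.

\begin{theorem}
\label{thm:sound}
Let $v$ be a bounded solution of \eqref{barrier}.
\begin{enumerate}
\item If $c$ is an upper test at level $q$ and $v(\z_0)<\alpha^N$, then $p_N<q$.
\item If $c$ is a lower test at level $q$ and $v(\z_0)<1-\alpha^{N+1}$, then $p_N>q$.
\end{enumerate}
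\end{theorem}

\begin{proof}
1) If $p_N\ge q$ for some scheduler, then $g(\mu_t)\ge1$ for $t\ge N$, and $g(\mu_t)\ge0$ for all $t$. Lemma \ref{lem:least} gives $v(\z_0)\ge\alpha^N$.

2) If $p_N\le q$ for some scheduler, then $g(\mu_t)\ge1$ for $t\le N$. Hence $v(\z_0)\ge1-\alpha^{N+1}$.
\end{proof}

We call $(\alpha,c,v)$ as in Theorem \ref{thm:sound} an \emph{$m$-copy certificate} of the bound, and a \emph{counting certificate} if $c$ is a counting test.

\begin{remark}
Let $m=1$. With $c=1_{\Gs}/q$, the function $qv$ satisfies the upper-bound conditions of \cite[Theorems 1 and 3]{xue} with $\beta=0$. With $c=(1-1_{\Gs})/(1-q)$, the function $1-(1-q)v$ satisfies the lower-bound conditions of \cite[Theorems 2 and 4]{xue} with $\beta=0$, $M=1$ and rate $1/\alpha$. In both cases the conclusions agree.
\end{remark}

\section{Necessity of the Conditions}
\label{sec:nec}

In this section we construct certificates for true bounds. By Lemma \ref{lem:least}, it suffices to find $\alpha$ and a test for which $J$ is below the threshold in Theorem \ref{thm:sound}.

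\subsection{Exactness with Four Copies}

When the laws $\mu_0,\ldots,\mu_N$ are linearly independent, the mean of $w$ can be prescribed at each time up to $N$. We use this to remove the contribution of the early times exactly. A small $\alpha$ then suppresses the late times.

\begin{theorem}
\label{thm:four}
Let the system be purely stochastic, and let $\mu_0,\ldots,\mu_N$ be linearly independent. Then, for every $q\in(0,1)$:
\begin{enumerate}
\item $p_N<q$ if and only if this bound has a $4$-copy certificate with a test of the form \eqref{test4};
\item $p_N>q$ if and only if this bound has a $3$-copy certificate with a test of the form \eqref{test3}.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:sound}. Put $W_t=\int w\,d\mu_t$. By independence, the linear map $w\mapsto(W_0,\ldots,W_N)$ sends the bounded functions onto $\R^{N+1}$.

1) Take $r=p_N$, and choose $w$ with $W_t=\sqrt{r-p_t}$ for $t\le N$. Then $g(\mu_t)=0$ for $t\le N$, so $J\le\alpha^{N+1}\sup|c|$. This is less than $\alpha^N$ for small $\alpha$.

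2) Choose $w$ with $W_t=0$ for $t<N$ and $W_N\neq0$, and scale it so that $|w|\le1$. Since $p_t>q$ for $t\ge N$,
\[
J=1-\sum_{t\ge N}\omega_t(p_t-q)W_t^2\le1-\alpha^N(1-\alpha)(p_N-q)W_N^2.
\]
This is less than $1-\alpha^{N+1}$ for small $\alpha$.
\end{proof}

The hypothesis holds at every horizon for a standard class of models, which includes invertible linear dynamics with additive Gaussian noise. Example \ref{ex:walk} verifies it for a system with bounded noise.

\begin{proposition}
\label{prop:gauss}
Let $\bm f(\x,\bm\theta)=\bm h(\x)+\bm\theta$, where $\bm h$ is injective on $\Cs$ and $\bm\theta$ is a nondegenerate Gaussian vector. If $\Cs$ has nonempty interior, then $\mu_0,\mu_1,\ldots$ are linearly independent.
\end{proposition}

\begin{proof}
Let $\nu_t$ be the restriction of $\mu_t$ to $\Cs$, and let $\gamma$ be the law of $\bm\theta$. Then $\nu_{t+1}=Q\nu_t$, where $Q\nu$ is the restriction of $(\bm h_*\nu)*\gamma$ to $\Cs$.

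Suppose that $Q\nu=0$ for a finite signed measure $\nu$ on $\Cs$. The convolution has a real-analytic density that vanishes on an open set, so it is zero. Taking Fourier transforms gives $\bm h_*\nu=0$. An injective Borel map sends Borel sets to Borel sets, so $\nu=0$. Hence $Q$ is injective.

A finite relation $\sum_{t\ge j}\lambda_t\nu_t=0$ with $\lambda_j\ne0$ would therefore give $\sum_{t\ge j}\lambda_t\nu_{t-j}=0$. This is impossible, since $\nu_0$ is a point mass and the other $\nu_t$ have densities.
\end{proof}

\subsection{Arbitrary Purely Stochastic Systems}

We now drop the independence hypothesis and use counting tests. Fix levels $0<a<b<1$. The \emph{upper task} is to certify $p_N<b$ for a system with $p_N\le a$. The \emph{lower task} is to certify $p_N>a$ for a system with $p_N\ge b$. Put
\[
\epsilon=b-a,\qquad\Delta=\arcsin\sqrt b-\arcsin\sqrt a\ \ge\ \epsilon.
\]
Call a polynomial $h$ a \emph{$\delta$-step} for $(a,b)$ if $0\le h\le1$ on $[0,1]$, $h\le\delta$ on $[0,a]$, and $h\ge1-\delta$ on $[b,1]$. The next lemma is the usual Chebyshev window construction.

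\begin{lemma}
\label{lem:step}
If $0<\delta<1$ and $m\ge\frac{1.2}{\Delta}\ln\frac{8\pi}{\delta\Delta}$, there is a $\delta$-step of degree at most $m$.
\end{lemma}

\begin{proof}
Let $T_m$ be the Chebyshev polynomial and put
\[
K(y)=T_m\Big(\frac{\cos(y/2)}{\cos(\Delta/2)}\Big)^2.
\]
This is an even, nonnegative trigonometric polynomial of degree $m$, and $K\le1$ for $\Delta\le|y|\le\pi$. For $|y|\le\Delta/2$, the argument of $T_m$ is at least
\[
\exp\int_{\Delta/4}^{\Delta/2}\tan y'\,dy'\ge e^{3\Delta^2/32}\ge\cosh\frac{\sqrt3\Delta}{4}.
\]
Hence $Z=\int_{-\pi}^{\pi}K\ge\frac\Delta4e^{\sqrt3m\Delta/2}\ge2\pi/\delta$. So the probability density $K/Z$ on the circle has mass at most $\delta$ outside $[-\Delta,\Delta]$.

Let $y_0=\arcsin\sqrt a+\arcsin\sqrt b$, and convolve $K/Z$ with the indicator of $\{y_0\le|y|\le\pi\}$. The result is an even trigonometric polynomial of degree at most $m$. It is therefore a polynomial $h$ of degree at most $m$ in $s=\sin^2(y/2)$. The points $s=a$ and $s=b$ correspond to $y=y_0-\Delta$ and $y=y_0+\Delta$, so $h$ is a $\delta$-step.
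\end{proof}

If $\mu_0,\ldots,\mu_N$ are dependent, some $\mu_j$ with $j\le N$ lies in the span of its predecessors. Applying the transition kernel shows that all later laws lie there too. Thus the second case below applies, with $d\le N$, to every purely stochastic system not covered by Theorem \ref{thm:four}.

\begin{theorem}
\label{thm:count}
Let the system be purely stochastic. The upper and lower tasks have $m$-copy counting certificates with $\alpha=N/(N+1)$ in each of the following cases:
\begin{enumerate}
\item $m\ge\frac{1.2}{\Delta}\ln\frac{200N}{\Delta}$;
\item the laws $\mu_0,\mu_1,\ldots$ span a space of finite dimension $d$, and $m\ge\frac4\epsilon\ln\frac{5000d}{\epsilon^2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h$ be a $\delta$-step for $(a',b')$, where $a\le a'<b'\le b$, and put $\eta=\delta/(1-\delta)$. Then $g^+=h/(1-\delta)$ defines an upper test at level $b$, and $g^-=(1-h)/(1-\delta)$ defines a lower test at level $a$. Moreover, $g^+\le\eta+1_{(a',1]}$ and $g^-\le\eta+1_{[0,b')}$. The corresponding values of $J$ therefore satisfy, for every $T$,
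\begin{equation}
\label{Jbounds}
p_T\le a'\ \Rightarrow\ J^+\le\eta+\alpha^{T+1},\qquad
p_T\ge b'\ \Rightarrow\ J^-\le\eta+1-\alpha^{T}.
\end{equation}

1) Take $(a',b')=(a,b)$, $T=N$ and $\delta=1/(3N+4)$. Then
\begin{equation}
\label{eta}
\eta=\frac1{3(N+1)}<\frac{(1+1/N)^{-N}}{N+1}=\alpha^N-\alpha^{N+1}.
\end{equation}
So $J^+<\alpha^N$ in the upper task and $J^-<1-\alpha^{N+1}$ in the lower task. Lemma \ref{lem:step} supplies $h$, because $8\pi(3N+4)\le200N$.

2) We first bound the increments $e(t)=p_{t+1}-p_t$. Each shifted sequence $e(\cdot+j)$, $j\ge0$, has $\ell^1$ norm at most one and has the form $t\mapsto\int w\,d\mu_t$. These sequences thus span a subspace of $\ell^1$ of dimension at most $d$. By Auerbach's lemma, it has a basis of unit vectors $e_i$ whose coordinate functionals have norm one. For $j\le t$, evaluating $e(\cdot+t-j)$ at $j$ gives $e(t)\le\sum_i|e_i(j)|$. Summing over $j=0,\ldots,t$ yields
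\[
p_{t+1}-p_t\le\frac d{t+1}.
\]
Let $L=\lfloor\epsilon N/(4d)\rfloor$, so that $L\le N/4$. Then $p_{N+L}-p_N\le\epsilon/3$ and $p_N-p_{N-L}\le\epsilon/3$.

Take $a'=a+\epsilon/3$, $b'=b-\epsilon/3$ and $\delta=\epsilon/(61d)$. Then $\eta\le\epsilon/(60d)$, and Lemma \ref{lem:step} supplies $h$. Both $\alpha^N-\alpha^{N+L+1}$ and $\alpha^{N-L}-\alpha^{N+1}$ are at least
\[
(L+1)\,\omega_{2N}>\frac{\epsilon N}{4d}\cdot\frac{\exp(-2)}{N+1}>\frac{\epsilon}{60d}.
\]
Now apply \eqref{Jbounds} with $T=N+L$ for the upper task and $T=N-L$ for the lower task.
\end{proof}

\subsection{Systems with Nondeterministic Choices}

With choices, \eqref{barrier} must also hold for joint schedulers that correlate the copies. Such a scheduler could exploit oscillations in the coefficients $c_k$, so we use a threshold instead. Let $s^*$ be the unique point of $(a,b)$ with $D(s^*\|a)=D(s^*\|b)$. The common value $I(a,b)$ is the Chernoff information. By Pinsker's inequality, $I(a,b)\ge\epsilon^2/2$.

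\begin{theorem}
\label{thm:choice}
For every system \eqref{system} with $U$ finite, the upper and lower tasks have $m$-copy counting certificates with $\alpha=N/(N+1)$ whenever
\[
m\ge\frac{\ln(3N+4)}{I(a,b)}.
\]
\end{theorem}

\begin{proof}
Let $\delta=1/(3N+4)$, so that $e^{-mI(a,b)}\le\delta$. Write $k_t=k(\z(t))$.

Suppose that $p_N\le a$. Define $V_0=1_{\Gs}$ and $V_{t+1}(\x)=\max_u\E[V_t(\widehat{\bm f}(\x,u,\bm\theta))]$, so that $V_N(\x_0)\le a$. For $\lambda\ge1$, consider
\[
Y_t=\prod_{i=1}^m\big(1+(\lambda-1)V_{N-t}(\x_i(t))\big),\qquad0\le t\le N.
\]
The factors are positive, and the copies move independently given the history. Hence $Y_t$ is a supermartingale under every joint scheduler. So $\E[\lambda^{k_N}]\le(1+(\lambda-1)a)^m$, and \eqref{binomial} gives $\mathbb P(k_N\ge ms^*)\le\delta$.

If instead $p_N\ge b$, replace the maximum by a minimum and take $0<\lambda\le1$. Then $Y_t$ is again a supermartingale, and $\mathbb P(k_N<ms^*)\le\delta$.

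The same two estimates hold for a binomial count with parameter $s\le a$ or $s\ge b$, respectively. Therefore
\[
c^+_k=\frac{1_{\{k\ge ms^*\}}}{1-\delta},\qquad c^-_k=\frac{1_{\{k<ms^*\}}}{1-\delta}
\]
are an upper test at level $b$ and a lower test at level $a$. Put $\eta=\delta/(1-\delta)$. Since $k_t$ is nondecreasing, every joint scheduler has $\E[c^+_{k_t}]\le\eta+1_{\{t>N\}}$ in the upper task and $\E[c^-_{k_t}]\le\eta+1_{\{t<N\}}$ in the lower task. Hence $J^+\le\eta+\alpha^{N+1}$ and $J^-\le\eta+1-\alpha^N$, respectively, and \eqref{eta} applies.
\end{proof}

\begin{corollary}
\label{cor:iff}
For every system \eqref{system} with $U$ finite, a bound in Problem \ref{prob} is true if and only if it has a counting certificate on some number of copies.
\end{corollary}

\begin{proof}
The extreme values of $p_N$ are attained, so a true strict bound holds with a positive margin. Apply Theorems \ref{thm:sound} and \ref{thm:choice}.
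\end{proof}

\begin{remark}
In Theorem \ref{thm:count}(1) and Theorem \ref{thm:choice}, the rate $\alpha$ and the test depend only on $a$, $b$, $m$ and $N$. The same function $v^*$ therefore serves every initial state that has the required margin. No joint search over $\alpha$ and $v$ is needed, and the constraints on $v$ are linear.
\end{remark}

\subsection{Polynomial Certificates}

Semi-definite programming searches for polynomials, so we check that this restriction costs no accuracy. The sets $\Cs$, $\Gs$ and $\Xh\setminus(\Cs\cup\Gs)$ partition $\Xh$. Their nonempty $m$-fold products will be called \emph{cells}. On a cell $R$, one step is given by a map $\bm f_R$ that applies $\bm f$ to some coordinates and fixes the others. A counting test, or a square test with polynomial $w$, equals a polynomial $c_R$ on $R$. There, \eqref{barrier} reads
\begin{equation}
\label{cell}
v(\z)\ge B_Rv(\z):=(1-\alpha)c_R(\z)+\alpha\E[v(\bm f_R(\z,\bm\theta_1,\ldots,\bm\theta_m))].
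\end{equation}

\begin{theorem}
\label{thm:poly}
Let the system be purely stochastic, let $\Xh$ be compact, and let $\bm f$ be continuous in $\x\in\R^n$. Assume that, at every time, the stopped state almost surely lies in the closure of only one of the three sets above. Then in Theorems \ref{thm:four} and \ref{thm:count}, the functions $v$ and $w$ can be taken polynomial, with \eqref{cell} strict on the closure of each cell.
\end{theorem}

\begin{proof}
A signed measure on $\Xh$ that annihilates all polynomials is zero. So the map $w\mapsto(W_0,\ldots,W_N)$ in Theorem \ref{thm:four} is already onto for polynomial $w$. Fix $\alpha$ and the test as in the earlier proofs. Modify each $c_R$ outside $\Xh^m$ to make it bounded and continuous.

For $j\ge1$, let $v_j$ be the fixed point, among bounded continuous functions on $\R^{nm}$, of the contraction
\[
v\mapsto\max_R\big(B_Rv-j\min\{1,\operatorname{dist}(\cdot,R)\}\big).
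\]
Then $v_j\ge B_Rv_j$ on $\overline R$, so $v_j\ge v^*$ on $\Xh^m$. The functions $v_j$ decrease with $j$, and hence have a bounded limit $v_\infty$ on $\Xh^m$.

Suppose that $\z$ lies in the closure of only one cell $R$. The other terms of the maximum tend to $-\infty$ at $\z$, so $v_\infty(\z)=B_Rv_\infty(\z)$ by bounded convergence. The copies almost surely visit only such points. Iterating the equation gives $v_\infty(\z_0)=J$. Thus $v_j(\z_0)$ is below the threshold for some $j$.

Finally, choose a polynomial $v$ within $\xi>0$ of $v_j+3\xi/(1-\alpha)$ on $\Xh^m$. By continuity, $\bm f_R$ maps $\overline R$ into $\Xh^m$. Hence $v-B_Rv\ge3\xi-(1+\alpha)\xi>0$ on $\overline R$. For small $\xi$, the value $v(\z_0)$ is still below the threshold.
\end{proof}

\begin{remark}
Suppose in addition that $\bm f$ is polynomial, $\Theta$ is compact and the three sets are semialgebraic. Then $v-B_Rv$ is a polynomial, and $\overline R$ is a finite union of compact sets of the form $\{h_1\ge0,\ldots,h_l\ge0\}$. If a ball constraint is included among the $h_i$, Putinar's theorem \cite{putinar} writes every polynomial positive on such a set as $\sigma_0+\sum_i\sigma_ih_i$, with sums of squares $\sigma_i$. So the inequalities \eqref{cell} have sum-of-squares proofs.
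\end{remark}

\section{Lower Bounds on the Number of Copies}
\label{sec:opt}

In this section we show that the four copies of Theorem \ref{thm:four} are needed, and we find the asymptotic number of copies for counting certificates.

\subsection{Three Copies Are Not Enough}

The obstruction is that a cubic that is nonnegative on a large region is nearly a convex quadratic.

\begin{theorem}
\label{thm:three}
There are a purely stochastic system with $\mu_0,\ldots,\mu_7$ linearly independent and a level $q>p_7$ such that the bound $p_7<q$ has no certificate on at most three copies, for any $\alpha$ and any upper test.
\end{theorem}

\begin{proof}
From $\x_0$, the system jumps to one of the states $1,\ldots,7$ or to the goal, each with probability $1/8$. From state $i$, it enters the goal with probability $i\xi$ and otherwise stays. Here $\xi>0$ is small. For $t\ge1$ we have $\mu_t(\{i\})=(1-i\xi)^{t-1}/8$. A Vandermonde determinant shows that $\mu_0,\ldots,\mu_7$ are independent. Also,
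\[
p_t=\tfrac18+\tfrac72(t-1)\xi+O(\xi^2),\qquad1\le t\le8.
\]
Put $q=(p_7+p_8)/2$.

Let $H=\{\lambda\in\R^7:\sum_t\lambda_t=1\}$ and $\mu(\lambda)=\sum_{t=1}^7\lambda_t\mu_t$. For each fixed $\lambda\in H$, this is a probability measure once $\xi$ is small. The point $\lambda^*=\frac17(-2,-1,0,1,2,3,4)$ lies in $H$, and it has $\sum_tt\lambda^*_t=8$ and $|\lambda^*|^2=5/7$. Hence $\mu(\lambda^*)(\Gs)=p_8+O(\xi^2)\ge q$ for small $\xi$.

Suppose that certificates with $m\le3$ exist along a sequence $\xi\to0$. We have $J<\alpha^7$, and $g(\mu_t)\ge1$ for $t\ge8$. Thus $\sum_{t\le7}\omega_tg(\mu_t)<\omega_7$. Since $\omega_t\ge\omega_7$ for $t\le7$,
\begin{equation}
\label{trace}
\sum_{t=1}^7g(\mu_t)<1\le g(\mu(\lambda^*)).
\end{equation}
The function $\lambda\mapsto\int c\,d\mu(\lambda)^{\otimes m}$ is a nonzero polynomial of degree at most three on $H$. Normalize it in any fixed norm and pass to a convergent subsequence. The limit is nonzero and is nonnegative on all of $H$, so it has no cubic part. It is therefore the restriction of a form $\lambda^{\top}S\lambda$ with $S\ne0$ positive semidefinite. By \eqref{trace},
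\[
\operatorname{tr}S\le\lambda^{*\top}S\lambda^*\le\tfrac57\operatorname{tr}S,
\]
which is impossible. So the theorem holds for every sufficiently small $\xi$.
\end{proof}

\subsection{Sharp Asymptotics for Counting Certificates}

Let $E=[0,a]\cup[b,1]$ and define
\begin{equation}
\label{Gamma}
\Gamma(a,b)=\sup_K\frac1{\deg K}\ln\frac{\|K\|_{[0,1]}}{\|K\|_E},
\end{equation}
where $K$ ranges over nonconstant real polynomials. This number is finite by \eqref{classical}. It is positive, as $K(s)=1-(s-\frac{a+b}2)^2$ shows. By the Bernstein--Walsh lemma and its sharpness \cite{ransford}, it is the maximum on $[a,b]$ of the Green function of $\mathbb C\setminus E$ with pole at infinity. For $a=(1-\epsilon)/2$ and $b=(1+\epsilon)/2$, the map $s\mapsto(2s-1)^2$ reduces $E$ to one interval. In that case
\[
\Gamma(a,b)=\operatorname{artanh}\epsilon,\qquad I(a,b)=-\tfrac12\ln(1-\epsilon^2).
\]

Fix either the upper or the lower task. Let $m_{\rm st}(N)$ be the least $m$ such that every purely stochastic instance has an $m$-copy counting certificate. Define $m_{\rm nd}(N)$ in the same way for systems with finitely many choices. The rate $\alpha$ and the test may depend on the system.

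\begin{theorem}
\label{thm:sharp}
Fix $0<a<b<1$. For each of the two tasks, as $N\to\infty$,
\[
m_{\rm st}(N)=(1+o(1))\frac{\ln N}{\Gamma(a,b)},\qquad
m_{\rm nd}(N)=(1+o(1))\frac{\ln N}{I(a,b)}.
\]
Moreover, for $N\ge3$ there is a system with choices for which the upper task requires $m>\ln(N-1)/\ln(1/a)$, even if arbitrary tests are allowed.
\end{theorem}

\begin{proof}
1) \emph{Upper estimates.} The estimate for $m_{\rm nd}$ is Theorem \ref{thm:choice}. For $m_{\rm st}$, fix $0<\Gamma'<\Gamma(a,b)$. Choose $K$ of degree $\ell$ with $\|K\|_E=1$ and with $|K|\ge e^{\ell\Gamma'}$ on a subinterval of $[0,1]$ of length $\xi>0$. Then
\[
h(s)=\int_0^sK^{2j}\Big/\int_0^1K^{2j}
\]
has degree $2j\ell+1$ and is a $\delta$-step for $\delta\ge\xi^{-1}e^{-2j\ell\Gamma'}$. By \eqref{Jbounds} and \eqref{eta}, $\delta=1/(3N+4)$ suffices. Thus $m_{\rm st}(N)\le(\ln N)/\Gamma'+O(1)$.

\smallskip
For the lower estimates we may now assume that $m=O(\ln N)$ and that $N$ is large. A counting test makes sense for every system. If $(\alpha,c)$ certifies a bound for one system, and the bound is false for a second system, then Theorem \ref{thm:sound} implies that their values satisfy
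\begin{equation}
\label{compare}
J<J'.
\end{equation}
This is the only property of the certificate used in parts 2) and 3).

\smallskip
2) \emph{Lower estimate for $m_{\rm st}$.} Take grids of $\ell=2m^2+1$ equally spaced points in $[0,a]$ and in $[b,1]$, endpoints included. By \eqref{classical}, the norm of a polynomial of degree at most $m$ on either interval is at most twice its norm on the grid. Let $L=\lfloor N/(2m\ell)\rfloor=N^{1-o(1)}$. Put $(T,T')=(N+1,N)$ for the upper task and $(T,T')=(N,N+1)$ for the lower task.

Consider the following system. Starting at time $1$, the sequence $p_t$ climbs the first grid and spends $L$ steps at each point. It then stays at $a$ until time $T-1$. Starting at time $T$, it climbs the second grid in the same way, and then stays at $1$. This is an instance of the task.

Take a certificate for it. Let $A=g(a^*)$ and $B=g(b^*)$ be the minima of $g$ on the two grids. Compare with the system that has $p'_t=a^*$ for $1\le t<T'$ and $p'_t=b^*$ for $t\ge T'$. The bound is false for this system, so \eqref{compare} gives
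\begin{equation}
\label{budget}
\sum_{1\le t<T}\omega_t\big(g(p_t)-A\big)+\sum_{t\ge T}\omega_t\big(g(p_t)-B\big)<\omega_N|B-A|.
\end{equation}
Every term on the left is nonnegative. Hence $A\ne B$, and we rescale $g$ so that $|B-A|=1$.

The first grid is climbed by time $N/2$. So \eqref{budget} implies
\[
\|g-A\|_{[0,a]}\le2\alpha^{N/2}/L.
\]
Since $|g(b^*)-A|=1$ and $L\ge2$, the second inequality in \eqref{classical} forces $\alpha^{N/(2m)}\ge a/4$. The second grid is climbed by time $N+N/(2m)$, so $\omega_t\ge(a/4)\omega_N$ during that climb. Using \eqref{budget} again,
\[
\|g-B\|_{[b,1]}\le8/(aL).
\]
The first inequality in \eqref{classical} now gives $\|g'\|_E=O(m^2/L)$. On the other hand, $|g(b)-g(a)|\ge1/2$ for large $N$, so $\|g'\|_{[0,1]}\ge1/2$. By \eqref{Gamma},
\[
e^{m\Gamma(a,b)}\ge\frac{\|g'\|_{[0,1]}}{\|g'\|_E}\ge N^{1-o(1)}.
\]

\smallskip
3) \emph{Lower estimate for $m_{\rm nd}$.} Put $\Omega=\sum_{t=2}^N\omega_t$. For each task we construct a system and derive from its certificate a function $\phi\colon\{0,\ldots,m\}\to[0,1]$ with
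\begin{equation}
\label{hyp}
\Omega\,\E_a[\phi_k]+\alpha^{N+1}<\alpha^N\E_b[\phi_k].
\end{equation}
Adding a constant to all $c_k$ does not affect \eqref{compare}. After the normalizations below, let $M=c_{j^*}$ be the largest coefficient.

\emph{Upper task.} At time $1$, the state is marked with probability $a$. A marked state may enter the goal at time $2$ or join a waiting line. An unmarked state must join the same line. At time $N+1$, a waiting state enters the goal or a trap, as the scheduler chooses. Thus $p_N\le a$.

Normalize $c_0=0$ and let $\bar c_k=\max_{j\le k}c_j\in[0,M]$. If $k$ copies are marked, a joint scheduler can send to the goal a number $j\le\min\{k,j^*\}$ of them with $c_j=\bar c_k$. At time $N+1$ it can raise the count to $j^*$. Hence
\[
J\ge\Omega\,\E_a[\bar c_k]+\alpha^{N+1}M.
\]
Compare with the system that has $p'_t=0$ for $t<N$ and $p'_t=b$ for $t\ge N$. Its value is $J'\le\alpha^N\E_b[\bar c_k]$. By \eqref{compare}, $M>0$ and $\phi=\bar c/M$ satisfies \eqref{hyp}.

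\emph{Lower task.} At time $1$, the state is marked with probability $b$. Every state may enter the goal at time $2$, or wait and keep its mark. At time $N$, a waiting marked state enters the goal. A waiting unmarked state enters the goal or a trap, as the scheduler chooses. Thus $p_N\ge b$.

Normalize $c_m=0$ and let $\tilde c_k=\max_{j\ge k}c_j\in[0,M]$. A joint scheduler can send $j^*$ copies to the goal at time $2$, taking marked ones first. If $k$ copies are marked, it can then reach any count $j\ge\max\{k,j^*\}$ at time $N$. One of these counts has cost $\tilde c_k$. Compare with the system that has $p'_1=0$, $p'_t=a$ for $2\le t\le N$, and $p'_t=1$ for $t>N$. The terms for $t=0,1$ cancel in \eqref{compare}, leaving
\[
(\Omega-\omega_N)M+\alpha^N\E_b[\tilde c_k]<\Omega\,\E_a[\tilde c_k].
\]
So $M>0$, and $\phi=1-\tilde c/M$ satisfies \eqref{hyp}.

\emph{Both tasks.} Inequality \eqref{hyp} gives $\E_b[\phi_k]>\alpha$ and
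\[
\E_a[\phi_k]<\frac{\omega_N}{\Omega}\le\min\Big\{\frac1{N-1},\ \alpha^{N-2}\Big\}.
\]
The likelihood ratio of the two binomial laws is at most $(b/a)^m$. Hence $\alpha<(b/a)^m\alpha^{N-2}$, so $1-\alpha\le m\ln(b/a)/(N-3)$. It follows that
\[
\E_a[\phi_k]+\E_b[1-\phi_k]=O(m/N).
\]
The left side is at least the smaller of the two binomial probabilities of $k=\lfloor ms^*\rfloor$. This forces $m\to\infty$. By \eqref{binomial}, that probability is at least $e^{-m(I(a,b)+o(1))}$. Therefore $m\ge(1-o(1))(\ln N)/I(a,b)$.

\smallskip
4) \emph{Arbitrary tests.} Use the system of the upper task in part 3). If all copies are marked, send them all to the goal at time $2$. Otherwise let them all wait and enter the goal at time $N+1$. At times $0$ and $1$ the copies are i.i.d., so the expected cost is nonnegative. From time $2$ on, all copies occupy the same state $\x$. Definition \ref{def:test}, applied to the point mass at $\x$, gives $c(\x,\ldots,\x)\ge1_{\Gs}(\x)$. Thus
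\[
\alpha^N>J\ge a^m\Omega+\alpha^{N+1},
\]
and so $(N-1)a^m<1$.
\end{proof}

\begin{remark}
Parts 2) and 3) use only \eqref{compare}. They therefore apply to arbitrary real coefficients $c_0,\ldots,c_m$, and to every sound rule that infers a bound from $\alpha$, these coefficients and the value $v(\z_0)$ of a solution of \eqref{barrier}. Replacing Theorem \ref{thm:sound} by another rule of this kind cannot improve either constant.
\end{remark}

\section{Examples}
\label{sec:ex}

We give two examples, both worked out analytically.

\begin{example}
\label{ex:line}
Let $N\ge2$. The system enters the goal at time $1$ with probability $1/N$. Otherwise it moves along a line and enters the goal at time $N+1$. Thus $p_N=1/N$.

Each upper bound in \cite[Theorems 1 and 3]{xue} has the form $\Phi^N(v(\x_0))$. Here $\Phi$ is affine with slope at least one, and $\Phi(1)\ge1$. The function $v$ is at least one on $\Gs$, and its one-step expectation is at most $\Phi(v)$ on $\Cs$. Let $y$ be the value of $v$ at the first state of the line. Then $\Phi^N(y)\ge1$ and $\Phi(v(\x_0))\ge\frac1N+\frac{N-1}Ny$. Therefore
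\[
\Phi^N(v(\x_0))\ge\frac1N\Phi^{N-1}(1)+\frac{N-1}N\Phi^{-1}(1)\ge1,
\]
where the last step uses the convexity of $j\mapsto\Phi^j(1)$. All these bounds are vacuous.

In contrast, for any $q\in(1/N,1)$, the cubic
\[
g(s)=\frac{s(s-1/N)^2}{q(q-1/N)^2}
\]
defines an upper counting test at level $q$, with $J=\alpha^{N+1}g(1)$. Three copies and any $\alpha<1/g(1)$ certify $p_N<q$.
\end{example}

\begin{example}
\label{ex:walk}
Take the random walk $x(t+1)=x(t)+\theta(t)$ of \cite[Example 1]{xue}. The disturbance is uniform on $[-0.1,0.1]$, and $x_0=0.2$, $\X=[-1,1]$, $\X_r=[0.89,0.91]$, $\Xh=[-\sqrt2,\sqrt2]$. For $N=30$, the best upper bounds reported there level off at $0.0398$ for safety and $0.0897$ for reach-avoid. The Monte Carlo estimates are $0.0085$ and $0.0128$.

We check the hypothesis of Theorem \ref{thm:four} for both specifications. For $t\ge1$, let $\rho_t$ be the density of $\mu_t$ on $\Cs$, extended by zero. Consider the points $y_i=-0.95+0.1i$, $0\le i\le19$. Within distance $0.03$ of each of them, $\rho_1$ is constant and
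\[
\rho_{t+1}'(y)=5\big(\rho_t(y+0.1)-\rho_t(y-0.1)\big).
\]
By induction, $\rho_t$ is a polynomial of degree at most $t-1$ near each $y_i$. The vectors $\bm\ell_t=(\rho_t^{(t-1)}(y_i))_i$ satisfy $\bm\ell_1\ne0$ and $\bm\ell_{t+1}=5S\bm\ell_t$. Here $S$ is the $20\times20$ matrix with $1$ on the superdiagonal, $-1$ on the subdiagonal and $0$ elsewhere. Since $\det S=1$, no $\bm\ell_t$ vanishes. So $\rho_t$ is not a combination of earlier densities. As $\mu_0$ is a point mass, all the laws are independent.

The assumptions of Theorem \ref{thm:poly} also hold, because $x_0$ is interior and the disturbance has a density. At every horizon, each true bound in Problem \ref{prob} is therefore certified by one time-independent polynomial in at most four variables.
\end{example}

\section{Conclusion}
\label{sec:con}

One time-independent barrier inequality, imposed on independent copies of a system, characterizes strict finite-time safety and reach-avoid bounds. For purely stochastic systems with linearly independent laws, four copies suffice at every horizon, and three do not always suffice. For counting tests at fixed levels, the worst-case number of copies is logarithmic in the horizon, and we determined its leading constant with and without nondeterministic choices.

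These results concern what can be certified. We make no claim of numerical efficiency: the barrier function has $mn$ variables, and the four-copy construction may need a very small $\alpha$. We also do not know whether, with general tests, a number of copies depending only on the margin suffices for all purely stochastic systems. Theorem \ref{thm:sharp} rules this out when there are choices.

\end{document}
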